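\documentclass{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mg}{\mathbf{G}}
\newcommand{\mm}{\mathbf{M}}
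\newcommand{\mo}{\mathbf{O}}
\newcommand{\tmo}{\widetilde{\mathbf{O}}}
\newcommand{\mpp}{\mathbf{P}}
\newcommand{\mr}{\mathbf{R}}
\newcommand{\ms}{\mathbf{S}}
\newcommand{\mmu}{\mathbf{U}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\my}{\mathbf{Y}}
\newcommand{\mz}{\mathbf{Z}}
\newcommand{\mpi}{\boldsymbol{\Pi}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\title{A single-copy theory of coherent depth\\for block-encoded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantum algorithms which make $Q$ queries to block encodings but stay coherent for only $d$ rounds of queries. They may use parallel queries, entanglement, and classical feedback freely. Our results concern query complexity, in dimension large compared with $Q$.

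First, let $F$ be a Hermitian-valued function of any number of block-encoded matrices, where $F$ and the promise on its input respect direct sums and changes of basis. If such algorithms estimate $\langle\psi,F\psi\rangle$ to error $\eps$ in every dimension, then $O(d^2Q^2)$ independent runs of one sequential $d$-query circuit, each on a single copy of $\psi$, achieve error $1.01\eps$.

Second, for one Hermitian matrix, we show that depth $d$ corresponds to polynomial approximations of degree $2d$ which are bounded by $\mathrm{poly}(Q)$ on $[-1,1]$. This determines two depth--query tradeoffs, for small $\eps$ and for $Q$ above a fixed polynomial in the parameters. Estimating a ground energy with gap $\Delta$ and overlap $\eta\le\frac12$ takes depth $\Theta(\frac{L^2}{\Delta\log Q}+\frac{L}{\sqrt\Delta})$, where $L=\log\frac{\Delta}{\eta\eps}$. Solving a positive definite linear system with condition number $\kappa$ takes depth $\Theta(\frac{\kappa\log^2(1/\eps)}{\log Q}+\sqrt\kappa\log\frac1\eps)$.
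\end{abstract}

\tableofcontents

\section{Introduction}

We ask how long a quantum computer must stay coherent to evaluate a function of a block-encoded matrix. The quantum singular value transformation (QSVT) \cite{gslw} applies a degree-$n$ polynomial with $n$ sequential queries, provided the polynomial is bounded on all of $[-1,1]$. Tang and Tian \cite{tt} showed that this proviso can raise the degree quadratically, which cancels the gain behind classical methods like Lanczos and conjugate gradient. Their result is about polynomials, so it leaves room for other algorithms. If coherence is the scarce resource, one can spread the queries over many entangled registers, or over many short runs chosen adaptively by a classical computer. Short runs with classical processing are the basis of early fault-tolerant phase estimation \cite{lt,wfzzj}, quantum Lanczos \cite{kmm}, and quantum conjugate gradient \cite{twyh}.

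Our aim is to show that, for a broad class of high-dimensional problems, these freedoms save no depth over repeating one sequential circuit polynomially many times. As a result, the boundedness requirement applies to every algorithm for these problems, with the bound $1$ relaxed to a polynomial in the total number of queries.

\subsection{Our contributions}

\paragraph{A normal form for shallow algorithms.}
In Section~\ref{sec:single}, we consider expectation values $\langle\psi,F\psi\rangle$, where $F$ is a function of the oracle that respects direct sums and changes of basis. The oracle may encode several matrices, which need not be Hermitian or commute. Theorem~\ref{thm:main} takes algorithms of coherent depth $d$ which use $Q$ queries in every dimension, and replaces them by $O(d^2Q^2)$ independent runs of one $d$-query circuit. Like QSVT, this circuit holds one copy of $\psi$ and applies gates only to ancillas. The depth is preserved exactly, and the exponent of $Q$ is optimal.

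Earlier depth lower bounds for Hamiltonian simulation \cite{cchlls} and linear systems \cite{wz} rest on following a chain of permutations. Classical feedback can follow such a chain one query at a time. Lower bounds which survive feedback are known for particular oracle problems \cite{ccl,cm}; see also \cite{agk}. We know of no earlier reduction from these algorithms to sequential circuits of the same depth. The closest classical analog is the reduction from matrix--vector algorithms to block Krylov methods in \cite{cdlln}.

\paragraph{Depth via bounded polynomials.}
In Section~\ref{ssec:moments}, we specialize to one Hermitian matrix $\ma$. In dimension at least $CQ^6$, an algorithm of depth $d$ estimating $\langle\psi,f(\ma)\psi\rangle$ to error $\eps$ yields a degree-$2d$ polynomial with the same error, bounded by $O(dQ)$ on $[-1,1]$. The converse holds with polynomially many queries and slightly larger error (Theorem~\ref{thm:degree}). Approximate degree was previously known to lower bound the total number of queries, for sparse matrices \cite{ms}. We also show that measuring Chebyshev moments, as in \cite{kmm}, is depth-optimal in high dimension for every problem determined by the spectral measure of $\psi$, up to a polynomial increase in queries (Theorem~\ref{thm:spectral}).

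\paragraph{Tight tradeoffs.}
In Section~\ref{ssec:guide}, we find the optimal depth, up to constants, for gapped ground energy estimation and for positive definite linear systems. The bounds match when $Q$ exceeds a fixed polynomial in the parameters and the dimension exceeds a fixed polynomial in $Q$. The first result gives, in the block-encoding model, the depth lower bound asked for in \cite{wfzzj}. The second interpolates between the rate $\kappa\log\frac1\eps$ of quantum solvers and the rate $\sqrt\kappa\log\frac1\eps$ of conjugate gradient, and shows that the latter needs exponentially many queries.

All our results count queries to a black box. We make no claims about gate complexity, or about lower bounds for sparse-access oracles.

\subsection{Notation}

We write matrices in bold, and $e_0,e_1,\ldots$ for the standard basis. A unitary $\mmu$ \emph{block encodes} $\ma$ if $(\langle0|\otimes\id)\mmu(\ket0\otimes\id)=\ma$. For a real function $p$ on a set $S$, let $\norm p_S=\sup_S\abs p$ and $\osc_Sp=\sup_Sp-\inf_Sp$. The Chebyshev polynomials are $T_k$. Logarithms are natural, and $C,c>0$ are universal constants which may change between statements. We always take $1\le d\le Q$.

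\section{Coherent depth and single-copy circuits}\label{sec:single}

\begin{quotation}
\textit{An important question left is whether parallelism can bring further optimization.}
\hfill---Wang and Zhang, \cite{wz}
\end{quotation}

\subsection{Two models of computation}

An \emph{instance} is a pair $(\mo,\psi)$, where the \emph{oracle} $\mo$ is a unitary on $\C^a\otimes H$ and $\psi\in H$ is a unit vector. We call $\C^a$ the \emph{ancilla} and the finite-dimensional space $H$ the \emph{system}. The blocks of $\mo$ are the operators $\mo_{ij}=(\langle i|\otimes\id)\mo(\ket j\otimes\id)$ on $H$. A \emph{query} applies $\mo$ controlled on a qubit. To provide several unitaries and their inverses, we enlarge the ancilla and let part of it select which one to apply. Block encodings always come with their inverses in this way.

\begin{definition}[$(d,Q)$-algorithm]
A \emph{$(d,Q)$-algorithm} in dimension $D$ receives an instance with $H=\C^D$ and $\psi=e_0$. It is a randomized classical program which adaptively runs quantum circuits. Each circuit starts in a fixed state, alternates arbitrary unitaries with at most $d$ layers of parallel queries, and then measures all its registers. Every branch of the program makes at most $Q$ queries in total.
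\end{definition}

Taking $\psi=e_0$ only helps the algorithm, since copies of $\psi$ and reflections about $\psi$ are then free. Our second model is much weaker.

\begin{definition}[Single-copy circuit]
A \emph{$d$-query single-copy circuit} has one system register, initialized to $\psi$. It alternates $d$ queries with unitaries that act only on its other registers. It then measures one qubit outside the system, and accepts or rejects.
\end{definition}

QSVT sequences, products and linear combinations of block encodings, and Hadamard tests are all of this kind. We compare the two models on the following problems.

\begin{definition}[Basis-independent observable]
Fix $a$. Let $\cO$ be a nonempty class of oracles, closed under direct sums of systems and under conjugation by $\id\otimes\mv$ for unitary $\mv$. A \emph{basis-independent observable} assigns to each $\mo\in\cO$ a Hermitian operator $F(\mo)$ on its system, such that
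\[
F(\mo\oplus\mo')=F(\mo)\oplus F(\mo'),\qquad
F\big((\id\otimes\mv)\mo(\id\otimes\mv^\dagger)\big)=\mv F(\mo)\mv^\dagger .
\]
\end{definition}

Examples include $f(\ma)$ for Hermitian $\ma$, the Hermitian part of $\ma^{-1}$ or $e^{t\ma}$ for non-normal $\ma$, and the geometric mean of two positive definite matrices. The class $\cO$ expresses the promise, such as a bound on $\norm{\ma^{-1}}$ or a set containing the spectrum. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $F$ be a basis-independent observable on $\cO$. Suppose that in every dimension, some $(d,Q)$-algorithm estimates $\langle\psi,F(\mo)\psi\rangle$ to error $\eps$ with probability at least $\frac23$, for all $\mo\in\cO$. Then there are a $d$-query single-copy circuit, $\alpha\in\R$, and $0\le\beta\le1000\,\eps dQ$ such that
\[
\abs[\big]{\alpha+\beta\Pr[\textup{accept}]-\langle\psi,F(\mo)\psi\rangle}\le\eps
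\]
for all $\mo\in\cO$ and all unit $\psi$, in every dimension. In particular, averaging $O(d^2Q^2)$ independent runs gives error $1.01\eps$ with probability at least $\frac23$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof occupies the rest of Section~\ref{sec:single}. It has three steps.
\begin{enumerate}
\item If single-copy circuits barely distinguish two instances, then adding a small direct summand to each makes them agree exactly for $d$ queries. The summands may violate the promise, and may change from one query to the next.
\item In a random basis of a large space, a $(d,Q)$-algorithm notices neither the summands nor any difference which takes more than $d$ queries to reach.
\item The instances form a convex set, so a separating hyperplane turns this statement about pairs into one circuit for all instances.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The exponent of $Q$ cannot be lowered. Let $a=1$, let $\mo=e^{i\ma/Q}$ with $\ma$ Hermitian and $\norm\ma\le1$, and let $F=\ma$. Hadamard tests of $\mo^{\otimes Q}$ on $\psi^{\otimes Q}$ give error $0.1$ at depth one, with $O(Q)$ queries, for large $Q$. A single query to the scalars $e^{\pm i/Q}$ produces states at distance at most $2/Q$, so $\Omega(Q^2)$ runs are needed. The hypotheses also matter. In fixed dimension, tomography has depth one. Without basis independence, the parity of $Q$ entries of a diagonal $\pm1$ oracle has depth one.
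\end{remark}

\subsection{Gram matrices of processes}

A \emph{process} of length $t$ consists of unitaries $\mo_1,\ldots,\mo_t$ on $\C^a\otimes H$ and a unit vector $\psi\in H$. We view an instance as a process of length $d$ with all unitaries equal. Let $\Sigma$ be the alphabet consisting of the pairs $(i,j)$ of ancilla indices, together with a letter $\circ$ which stands for a skipped query. For words $w$ over $\Sigma$, define vectors $v_w\in H$ by giving the empty word the vector $\psi$, and setting
\[
v_{w\circ}=v_w,\qquad v_{w(i,j)}=(\mo_s)_{ij}\,v_w\qquad\text{for }w\in\Sigma^{s-1}.
\]
The \emph{Gram matrix} of a process $\cI$ is $\mg(\cI)=(\langle v_w,v_{w'}\rangle)_{w,w'\in\Sigma^t}$. Let $\cG_t$ be the set of all these matrices.

The next lemma is a version, for controlled queries, of the duality between quantum strategies and their testers \cite{gw,cdp}. We include a proof because we need a skipped query to act as the identity.

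\begin{lemma}\label{lem:tester}
The set $\cG_d$ is compact and convex, and each of its elements comes from a process with $\dim H\le\abs\Sigma^d$. For every affine $\ell:\cG_d\to[0,1]$, some $d$-query single-copy circuit accepts every instance $\cI$ with probability $\ell(\mg(\cI))$.
\end{lemma}

\begin{proof}
We have $\cG_0=\{1\}$. We claim that $\mg\in\cG_t$ if and only if $\mg\succeq0$ and, for some $\mg^-\in\cG_{t-1}$,
\begin{equation}\label{eq:causal}
\mg_{w\circ,\,w'\circ}=\mg^-_{w,w'},\qquad
\sum_i\mg_{w(i,j),\,w'(i,j')}=\delta_{jj'}\,\mg^-_{w,w'} .
\end{equation}
Necessity follows from unitarity of $\mo_t$. Conversely, choose vectors $v_w\in\C^{\abs\Sigma^t}$ with Gram matrix $\mg$, and define $v_w$ for shorter words by appending $\circ$'s. For $w\in\Sigma^{s-1}$, the map $\ket j\otimes v_w\mapsto\sum_i\ket i\otimes v_{w(i,j)}$ preserves inner products by \eqref{eq:causal} at length $s$. It therefore extends to a unitary $\mo_s$, proving the claim.

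Thus $\cG_t$ is the intersection of the positive semidefinite cone with an affine space, and it is bounded because $\norm{v_w}\le1$. It contains a positive definite matrix, namely $\mathrm{diag}(1,\frac1a,\ldots,\frac1a)^{\otimes t}$.

Call a family of workspace vectors $(x_w)_{w\in\Sigma^t}$ \emph{normalized} if $\sum_wx_w\otimes v_w$ is a unit vector for every process. If $\mx$ is its Gram matrix, this says that $\sum_{w,w'}\mx_{w,w'}\mg_{w,w'}=1$ on $\cG_t$. We show by induction on $t$ that a $t$-query single-copy circuit can prepare $\sum_wx_w\otimes v_w$ for any normalized family. The case $t=0$ is clear.

Let $\mz$ be Hermitian, with both left-hand sides of \eqref{eq:causal} equal to zero. Adding a small multiple of $\mz$ to the positive definite element keeps it in $\cG_t$, so $\sum\mx_{w,w'}\mz_{w,w'}=0$. As this holds for all such $\mz$, there is $\my\succeq0$ with
\[
\mx_{w\circ,\,w'(i,j)}=0,\qquad \mx_{w(i,j),\,w'(i',j')}=\delta_{ii'}\my_{wj,\,w'j'} .
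\]
Families with the same Gram matrix differ by an isometry of the workspace. So we may assume that $x_{w\circ}=\ket0\ket0y_w$ and $x_{w(i,j)}=\ket1\ket iy_{wj}$ for some vectors $y_w,y_{wj}$, where the first two registers are the control and the ancilla. Set
\[
x^-_w=\ket0\ket0y_w+\sum_j\ket1\ket jy_{wj}\qquad\text{for }w\in\Sigma^{t-1}.
\]
One query maps $\sum x_w^-\otimes v_w$ to the desired state. Queries preserve norms, so $(x_w^-)$ is normalized, and the induction goes through.

Finally, $\cG_d$ is strictly feasible. By semidefinite duality, a nonnegative affine function on $\cG_d$ equals $\norm{\sum_wz_w\otimes v_w}^2$ plus a nonnegative constant, for some vectors $z_w$. The constant can be absorbed, since $\norm{v_{\circ\cdots\circ}}=1$. Let $(z_w)$ and $(z'_w)$ represent $\ell$ and $1-\ell$. Then $x_w=\ket1z_w+\ket0z'_w$ is normalized. We prepare its state and measure the first qubit.
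\end{proof}

\subsection{Hiding an instance in high dimension}

Fix a \emph{padding} unitary $\mmu_*$ on $\C^a$. Given an instance, identify $H$ with a subspace of $\C^D$ so that $\psi=e_0$. Let $\mv$ be Haar random among the unitaries of $\C^D$ which fix $e_0$. The \emph{hidden version} of the instance has oracle
\[
\mo^{\mv}=(\id\otimes\mv)\big(\mo\oplus(\mmu_*\otimes\id_{H^\perp})\big)(\id\otimes\mv^\dagger).
\]
Its law does not depend on the identification. The following is our main technical statement, and we prove it in Section~\ref{ssec:proof}.

\begin{proposition}\label{prop:hide}
Let $\cI,\cI'$ be instances and let $\cJ,\cJ'$ be processes of length $d$, all with systems of dimension at most $m$. Suppose that for some $\gamma\ge0$,
\begin{equation}\label{eq:correct}
\mg(\cI)+\gamma\,\mg(\cJ)=\mg(\cI')+\gamma\,\mg(\cJ').
\end{equation}
If $D\ge CmQ^5$, then the outputs of any $(d,Q)$-algorithm on the hidden versions of $\cI$ and $\cI'$, with the same padding, have total variation distance at most $7\sqrt{\gamma dQ}+0.01$.
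\end{proposition}

From now on, let $\gamma_0=\frac1{500dQ}$. For $\gamma\le\gamma_0$ the distance is below $\frac13$. In that case no $(d,Q)$-algorithm with success probability $\frac23$ can handle both instances, unless they share a correct answer. To use this we need a standard separation argument.

\begin{lemma}\label{lem:separate}
Let $\cG$ be a compact convex subset of a finite-dimensional real space, let $\cK\subseteq\cG\times\R$ be nonempty and convex, and let $\gamma>0$. Suppose that $y-y'\le2\eps$ whenever $(g,y),(g',y')\in\cK$ and $g-g'\in\gamma(\cG-\cG)$. Then there are an affine $\ell:\cG\to[0,1]$, $\alpha\in\R$, and $0\le\beta\le2\eps/\gamma$ such that $\abs{\alpha+\beta\ell(g)-y}\le\eps$ on $\cK$.
\end{lemma}

\begin{proof}
Give the span of $\cG-\cG$ the norm whose unit ball is $\cG-\cG$. The dual norm of a linear functional $\varphi$ is $\osc_\cG\varphi$. The convex set $\cK-\cK$ contains the origin and misses the open convex set $\{(z,y):\norm z<\gamma,\ y>2\eps\}$. Separating them gives $(\varphi,s)\ne0$, with $s\ge0$, such that
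\[
sy-\varphi(z)\le2\eps s-\gamma\osc_\cG\varphi\qquad\text{for all }(z,y)\in\cK-\cK .
\]
The right-hand side is nonnegative, so $s>0$, and we scale to $s=1$. Then $\beta=\osc_\cG\varphi$ is at most $2\eps/\gamma$, and $y-\varphi(g)$ has oscillation at most $2\eps$ on $\cK$. Let $\ell$ be $\varphi$ shifted and scaled into $[0,1]$, and choose $\alpha$ to center the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cK$ be the set of pairs $(\mg(\cI),\langle\psi,F(\mo)\psi\rangle)$ over instances $\cI=(\mo,\psi)$ with $\mo\in\cO$. It is convex: the instance $(\mo\oplus\mo',\sqrt\theta\,\psi\oplus\sqrt{1-\theta}\,\psi')$ realizes the mixture with weight $\theta$. By Lemmas~\ref{lem:tester} and~\ref{lem:separate}, it suffices to show that two instances satisfying \eqref{eq:correct} with $\gamma=\gamma_0$ have values within $2\eps$ of each other.

Pick any $\mo_*\in\cO$, with system $\C^k$. Enlarge the ancilla to $\C^a\otimes\C^k$ by tensoring all four processes with $\id_k$. This applies one fixed linear map to all Gram matrices, so \eqref{eq:correct} still holds. Use $\mo_*$ as the padding. Now regard a hidden oracle as having ancilla $\C^a$ and system $\C^k\otimes\C^D$. Up to a change of basis, it is a direct sum of copies of the original oracle and of $\mo_*$. So it lies in $\cO$, and its value at $e_0\otimes e_0$ is the original value. For large $D$, Proposition~\ref{prop:hide} shows that the two instances must share a correct answer, as required.
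\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}}\label{ssec:proof}

We first show that one circuit discovers a hidden process one layer at a time. This combines the hybrid argument of \cite{bbbv} with a random rotation, as in the optimization lower bounds of \cite{gkns}. For a process, let $K_t=\mathrm{span}\{v_w:w\in\Sigma^t\}$, so that $K_0\subseteq K_1\subseteq\cdots$.

\begin{lemma}\label{lem:cone}
Consider a process on $H\subseteq\C^D$ with $\psi=e_0$ and $\dim H\le D/2$, and let $\rho=\sqrt{2\dim H/D}$. Run a circuit with at most $d$ layers and $Q$ queries, answering layer $t$ with $\mo_t^\mv$. Let $\Psi_t$ be the state entering layer $t$. Let $\mpi_t$ project onto the event that some system register queried in that layer lies in $\mv(H\ominus K_{t-1})$. Then:
\begin{enumerate}
\item[(i)] $\E\norm{\mpi_t\Psi_t}\le3Q\rho$;
\item[(ii)] if a second process on $H$ has the same vectors $v_w$, then the two final states, for the same $\mv$, have expected distance at most $4Q\rho$.
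\end{enumerate}
\end{lemma}

\begin{proof}
The unitary $\mo_t$ maps $\C^a\otimes K_{t-1}$ into $\C^a\otimes K_t$. Extend this restriction to a unitary of $\C^a\otimes K_t$, and use the padding on $K_t^\perp$. Call the result $\widehat\mo_t$. It agrees with the padded $\mo_t$ on $\C^a\otimes(K_{t-1}\oplus H^\perp)$, and $\widehat\mo_t^\mv$ depends only on the restriction of $\mv$ to $K_t$.

Let $\widehat\Psi_t$ be the state entering layer $t$ when the circuit uses these truncated oracles. It depends only on the restriction of $\mv$ to $K_{t-1}$. Given that restriction, $\mv(H\ominus K_{t-1})$ is a uniformly random subspace of $(\mv K_{t-1})^\perp$, so its projector has expectation at most $\rho^2\id$. If layer $t$ has $q_t$ queries, a union bound gives $\E\norm{\mpi_t\widehat\Psi_t}\le\sqrt{q_t}\,\rho\le q_t\rho$.

The true and truncated layers agree on the kernel of $\mpi_t$. Replacing them one at a time shows that the true and truncated states have expected distance at most $2\sum_tq_t\rho\le2Q\rho$ at all times. This proves (i). In (ii), the two processes have the same spaces $K_t$ and the same restrictions, so they can share one truncated run.
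\end{proof}

To handle feedback, we also need concentration on the unitary group.

\begin{fact}[{\cite{mm}}]\label{fact:levy}
If $g$ is a real function on the $n\times n$ unitaries which is $\lambda$-Lipschitz in Frobenius norm, then $\Pr[g\ge\E g+s]\le\exp(-cns^2/\lambda^2)$ under Haar measure, for all $s>0$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
\textit{Step 1: a coupling.}
Fix $H\subseteq\C^D$ of dimension $2m$. Place the systems of $\cI$ and $\cJ$ in $H$ as orthogonal subspaces $H_0$ and $H_1$, with initial vectors $e_0$ and $\xi$. Let $\mo$ be the oracle of $\cI$, padded outside $H_0$. Let $\me_t$ act as the $t$-th unitary of $\cJ$ on $\C^a\otimes H_1$, and as $\mo$ on $\C^a\otimes H_1^\perp$.

Choose $\theta\in[0,\frac\pi2)$ with $\tan^2\theta=\gamma$. Let $\ms$ be the rotation in the plane of $e_0$ and $\xi$ with $\ms e_0=\cos\theta\,e_0+\sin\theta\,\xi$. Omitting identities on the ancilla, set $\tmo_t=\ms^\dagger\me_t\ms$. The process with unitaries $\tmo_t$ and initial vector $e_0$ has Gram matrix
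\[
\frac{\mg(\cI)+\gamma\,\mg(\cJ)}{1+\gamma}.
\]
Build $\mo'$ and $\tmo'_t$ from $\cI'$ and $\cJ'$ in the same way. By \eqref{eq:correct}, some unitary of $H$ carries the vectors $v_w$ of $(\tmo'_t)$ to those of $(\tmo_t)$. It fixes $e_0$. We conjugate all primed objects by it, which leaves the law of $(\mo')^\mv$ unchanged. From now on, both instances are hidden with the same $\mv$.

\textit{Step 2: one circuit.}
Let $\mpp$ project onto $H_1^\perp$, and let $\mpp'=\mpp-(1-\cos\theta)e_0e_0^\dagger$. Then $\ms\mpp=\mpp'+\sin\theta\,\xi e_0^\dagger$. Since $\mo$ and $\me_t$ commute with $\mpp$,
\[
\mpp\tmo_t\mpp=\mpp'\mo\mpp'+\sin^2\theta\,(e_0\xi^\dagger)\me_t(\xi e_0^\dagger),
\qquad\text{so}\qquad
\norm{\mpp\tmo_t\mpp-\mo\mpp}\le3\gamma .
\]
The same bound holds for the controlled unitaries. Thus, for any vector $\Psi$ of norm at most one in the range of $\mpp^{\otimes q}$,
\begin{equation}\label{eq:layer}
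\norm{\tmo_t^{\otimes q}\Psi-\mo^{\otimes q}\Psi}^2
=2\norm\Psi^2-2\,\mathrm{Re}\,\big\langle\mo^{\otimes q}\Psi,(\mpp\tmo_t\mpp)^{\otimes q}\Psi\big\rangle\le6\gamma q .
\end{equation}

Fix a circuit with $q_t$ queries in layer $t$, and $q=\sum_tq_t\le Q$ queries in all. The spaces $K_t$ of $\mo$ lie in $H_0$, so they are orthogonal to $H_1$. By Lemma~\ref{lem:cone}(i), the run with $\mo^\mv$ enters each layer within expected distance $3Q\rho$ of the range of $(\mv\mpp\mv^\dagger)^{\otimes q_t}$. Replace the layers one at a time and use \eqref{eq:layer}. The runs with $\mo^\mv$ and $(\tmo_t^\mv)$ then end at expected distance at most
\[
\sum_{t:\,q_t>0}\big(\sqrt{6\gamma q_t}+6Q\rho\big)\le\sqrt{6\gamma dq}+6Q^2\rho .
\]
The same holds on the primed side, and Lemma~\ref{lem:cone}(ii) connects $(\tmo_t)$ with $(\tmo'_t)$. Let $g(\mv)$ be the distance between the final states under $\mo^\mv$ and $(\mo')^\mv$. We have shown that
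\[
\E g\le2\sqrt{6\gamma dq}+16Q^2\rho .
\]
Set $s=10^{-3}/\sqrt Q$. Since $D\ge CmQ^5$, we have $16Q^2\rho\le s/2$. The function $g$ is $4Q$-Lipschitz, so Fact~\ref{fact:levy} gives
\begin{equation}\label{eq:bad}
\Pr_\mv\big[g(\mv)>2\sqrt{6\gamma dq}+s\big]\le\exp(-cD/Q^3).
\end{equation}

\textit{Step 3: feedback.}
Treat circuits without queries as classical coins, and fix all coins. The algorithm then runs at most $Q$ circuits. A \emph{history} $\tau$ lists the measurement outcomes so far, and determines the next circuit. Call $\tau$ \emph{bad} for $\mv$ if the event in \eqref{eq:bad} holds for that circuit. We must show that the algorithm cannot learn enough about $\mv$ to reach a bad history.

The probability of $\tau$ under $(\mo')^\mv$ is $\abs{h_\tau(\mv)}^2$, where $h_\tau$ is the product of the amplitudes of its outcomes. This is a polynomial of degree at most $2Q$ in the entries of $\mv$ and their conjugates. Such polynomials form a translation-invariant space of functions on the group, of dimension $N\le(2D^2+1)^{2Q}$. For an orthonormal basis $(b_k)$ of this space, $\sum_k\abs{b_k(\mv)}^2$ is translation invariant, and hence equals $N$. By Cauchy--Schwarz,
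\[
\abs{h_\tau(\mv)}^2\le N\,\E\abs{h_\tau}^2\qquad\text{for every }\mv .
\]
For histories of a given length, the numbers $\E\abs{h_\tau}^2$ sum to at most one. So the primed execution reaches a bad history with probability at most $QN\exp(-cD/Q^3)$. This is at most $10^{-3}$ when $D\ge CQ^5$.

Modify the primed execution to use the unprimed oracle at bad histories. Averaged over $\mv$, this changes its law by at most $10^{-3}$ in total variation. Now fix $\mv$, and compare the modified execution with the unprimed one. At each history, let $g$ be the distance between their next final states; it is zero if the history is bad. Along every branch,
\[
\sum g^2\le B:=48\gamma dQ+2Qs^2 .
\]
The two distributions $p,p'$ of the next outcome satisfy $\sum_y\sqrt{p(y)p'(y)}\ge1-g^2/2$. By backward induction over histories, the same sum for complete executions is at least $1-B/2$. Their total variation distance is therefore at most $\sqrt B\le7\sqrt{\gamma dQ}+0.002$. Adding $10^{-3}$ proves the claim.
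\end{proof}

\section{Coherent depth and Chebyshev series}

\begin{quotation}
\textit{\ldots an important future direction is to establish lower bounds on depth-limited ground state energy estimation.}
\hfill---Wang, Stilck Fran\c{c}a, Zhang, Zhu, and Johnson, \cite{wfzzj}
\end{quotation}

\subsection{Chebyshev moments}\label{ssec:moments}

In this section the oracle is a block encoding $\mmu$ of a Hermitian matrix $\ma$, and algorithms must work for every such block encoding. Our hard instances use two ancilla qubits.

The \emph{spectral measure} of $\psi$ is the probability measure $\mu$ with $\int f\dd\mu=\langle\psi,f(\ma)\psi\rangle$ for all $f$. For a fixed depth $d$, define the \emph{moment vector} $t(\mu)=(\int T_k\dd\mu)_{k=1}^{2d}$, and the distance
\[
\dist(\mu,\nu)=\max\Big\{\int p\dd(\mu-\nu):\ \deg p\le2d,\ \ 0\le p\le1\text{ on }[-1,1]\Big\}.
\]
If $p=\sum_kc_kT_k$, Parseval's identity gives $\sum_{k\ge1}c_k^2\le2\norm p_{[-1,1]}^2$. Applying this to $p-\frac12$ shows that $\dist(\mu,\nu)\le\norm{t(\mu)-t(\nu)}_2$.

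All $2d$ moments can be measured at depth $d$. Let $\mz$ be the reflection about the ancilla state $\ket0$. The alternating product $\cdots\mmu\mz\mmu^\dagger\mz\mmu\mz$ with $k$ queries block encodes $T_k(\ma)$ \cite{gslw}. For $k\le2d$, write it as $\mm_0^\dagger\mm_1$, with at most $d$ queries in each factor. Using $d$ queries, apply $\mm_0$ or $\mm_1$ to $\ket0\otimes\psi$ according to a qubit in the state $\ket+$. Measuring that qubit in the Hadamard basis gives a sign with mean $\int T_k\dd\mu$. We call this \emph{Chebyshev sampling}. With $O(d^3/\zeta^2)$ queries in total, it estimates $t(\mu)$ to $\ell_2$ error $\zeta$ with probability $0.9$.

For lower bounds, we build instances from the $2\times2$ blocks of the cosine-sine decomposition used in \cite{tt},
\[
\mr(x)=\begin{pmatrix}x&\sqrt{1-x^2}\\\sqrt{1-x^2}&-x\end{pmatrix}.
\]
Fix $x_*\in[-1,1]$, and let $\mu$ be a finitely supported probability measure on $[-1,1]$. Take the ancilla $\C^4$, and give each atom $x$ a two-dimensional system with basis $f_1,f_2$. Let $\mmu$ act as $\mr(x)$ on the pair $(\ket0f_1,\ket1f_2)$, as $\mr(x_*)$ on the pair $(\ket0f_2,\ket2f_2)$, and as the identity on the other basis vectors. The instance $\cI_\mu$ is the direct sum over atoms, with $\psi=\bigoplus_x\sqrt{\mu(x)}f_1$. We pad it with $\mr(x_*)$ on the ancilla states $\ket0,\ket2$.

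Here $\mmu=\mmu^\dagger$, so inverse queries add nothing. The hidden version of $\cI_\mu$ has spectral measure $\mu$. Its eigenvalues are the atoms of $\mu$, once each, and copies of $x_*$.

\begin{corollary}\label{cor:moments}
Let $\mu,\nu$ have at most $m$ atoms, where $m\ge2d+1$, and let $D\ge CmQ^5$. The outputs of a $(d,Q)$-algorithm on the hidden versions of $\cI_\mu$ and $\cI_\nu$ have total variation distance at most $7\sqrt{dQ\dist(\mu,\nu)}+0.01$.
\end{corollary}

\begin{proof}
On the system of one atom, each block of $\mmu$ is either diagonal with entries affine in $x$, or $\sqrt{1-x^2}$ times a constant off-diagonal matrix. So a word of length $d$ sends $f_1$ to $p(x)f_1$ or to $\sqrt{1-x^2}\,q(x)f_2$, with $\deg p\le d$ and $\deg q\le d-1$. Hence $\mg(\cI_\mu)$ is an affine function of $t(\mu)$.

Let $\cM$ be the compact convex set of moment vectors of probability measures on $[-1,1]$. The support function of $\cM-\cM$ at $(c_k)$ is the oscillation of $\sum c_kT_k$ on $[-1,1]$. So for $\gamma=\dist(\mu,\nu)$, there are probability measures $\sigma,\sigma'$ with $t(\mu)-t(\nu)=\gamma(t(\sigma')-t(\sigma))$. By Carath\'eodory's theorem, they need at most $2d+1$ atoms. Apply Proposition~\ref{prop:hide} with $\cJ=\cI_\sigma$ and $\cJ'=\cI_{\sigma'}$.
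\end{proof}

\begin{theorem}\label{thm:degree}
Let $S\subseteq[-1,1]$ be nonempty, $f:S\to[-1,1]$, and $\eps\in(0,1)$. Consider estimating $\langle\psi,f(\ma)\psi\rangle$ with probability $\frac23$, for $\ma$ with spectrum in $S$.
\begin{enumerate}
\item[(a)] If a $(d,Q)$-algorithm achieves error $\eps$ in some dimension $D\ge CQ^6$, then there is a polynomial $p$ of degree at most $2d$ with $\norm{f-p}_S\le\eps$ and $\norm p_{[-1,1]}\le2+1000\,\eps dQ$.
\item[(b)] If $\deg p\le2d$, $\norm{f-p}_S\le\eps$, and $\norm p_{[-1,1]}\le M$, then for $0<\theta\le M$, Chebyshev sampling achieves error $\eps+\theta$ at depth $d$ with $O(d^2M^2/\theta^2)$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose $x_*\in S$. Let $\cK$ be the set of pairs $(t(\mu),\int f\dd\mu)$ over finitely supported $\mu$ on $S$. Each pair is realized with at most $2d+2$ atoms. If $t(\mu)-t(\nu)\in\gamma_0(\cM-\cM)$, then $\dist(\mu,\nu)\le\gamma_0$. So Corollary~\ref{cor:moments} verifies the hypothesis of Lemma~\ref{lem:separate}, with $\cG=\cM$ and $\gamma=\gamma_0$. Evaluating $\alpha+\beta\ell$ at point masses gives a polynomial $p$ of degree at most $2d$ with $\norm{f-p}_S\le\eps$. Its oscillation on $[-1,1]$ is at most $\beta$, and $\abs{p(x_*)}\le2$.

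For (b), write $p=\sum c_kT_k$ and take $N$ samples of each moment. The resulting estimate of $\int p\dd\mu$ is unbiased, with variance at most $\sum_{k\ge1}c_k^2/N\le2M^2/N$.
\end{proof}

There are only $2d$ moments, so we can also treat problems which are not linear in $\mu$. A \emph{spectral problem} on $S$ assigns a set of correct answers to each finitely supported probability measure on $S$. For a measure outside the promise, every answer is correct.

\begin{theorem}\label{thm:spectral}
Fix a spectral problem on $S$ and a point $x_*\in S$. Suppose that in every dimension, some $(d,Q)$-algorithm solves it with probability $0.9$ whenever the spectrum of $\ma$ lies in $\mathrm{supp}(\mu)\cup\{x_*\}$. Then Chebyshev sampling at depth $d$ with $O(d^5Q^2)$ queries, followed by unrestricted classical processing, solves it with probability $\frac23$ for every $\ma$ with spectrum in $S$.
\end{theorem}

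\begin{proof}
Estimate $t(\mu)$ to error $\zeta=10^{-4}/(2dQ)$. Choose any $\nu$ on $S$, with at most $2d+1$ atoms, whose moment vector is within $\zeta$ of the estimate. With probability $0.9$, such a $\nu$ exists and $\dist(\mu,\nu)\le2\zeta$. Classically simulate the given algorithm on the hidden version of $\cI_\nu$, in a dimension large compared with $Q$ and the input dimension. By Corollary~\ref{cor:moments}, the output is within total variation distance $0.08$ of the output on the hidden version of $\cI_\mu$. So we succeed with probability at least $0.9\cdot0.82>\frac23$.
\end{proof}

\subsection{Depth--query tradeoffs: a user's guide}\label{ssec:guide}

It remains to understand polynomials which are controlled on the promised spectrum, and may be as large as $e^\Lambda$ on the rest of $[-1,1]$. The next two lemmas match up to constants. Their proofs use classical tools, and are in Appendix~\ref{app:poly}.

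\begin{lemma}\label{lem:growth}
Let $0<\delta\le1$ and $1\le L\le\Lambda$. Let $p$ be a polynomial with $\abs{p(x)}\le(1+x/\delta)^2$ on $[0,1]$ and $\norm p_{[-1,1]}\le e^\Lambda$. If $\abs{p(z)}\ge16e^L$ for some complex $z$ with $\abs z\le\delta$, then
\[
\deg p\ge\frac19\max\Big\{\frac{L^2}{\delta\Lambda},\frac L{\sqrt\delta}\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:filter}
Let $0<\delta\le1$ and $1\le L\le\Lambda$. There is a real polynomial $r$ of degree at most $12\max\{\frac{L^2}{\delta\Lambda},\frac L{\sqrt\delta}\}$ with
\[
r(0)=1,\qquad r'(0)\le-\frac1{3\delta},\qquad\norm r_{[\delta,2]}\le e^{-L},\qquad\norm r_{[-2,2]}\le e^{6\Lambda}.
\]
\end{lemma}

Both applications below take $\Lambda$ proportional to $L+\log Q$, and lead to the function
\[
\Phi(\delta,L,Q)=\frac{L^2}{\delta\,(L+\log Q)}+\frac L{\sqrt\delta}.
\]
In \emph{ground energy estimation}, we must find the least eigenvalue $\lambda$ of $\ma$ to error $\eps$, with probability $\frac23$. We are promised that the rest of the spectrum lies in $[\lambda+\Delta,1]$, and that $\mu(\{\lambda\})\ge\eta$.

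\begin{theorem}\label{thm:ground}
Let $\Delta\le\frac18$, $\eta\le\frac12$, $\eps\le\Delta/2000$, and $L=\log\frac\Delta{\eta\eps}$. In dimension $D\ge CQ^6$, every $(d,Q)$-algorithm for ground energy estimation has $d=\Omega(\Phi(\Delta,L,Q))$, even if the ground state is unique. For $Q\ge(\eta\eps)^{-C}$, Chebyshev sampling achieves $d=O(\Phi(\Delta,L,Q))$ with at most $Q$ queries.
\end{theorem}

\begin{proof}
\textit{Lower bound.}
Take $x_*=1$ and $J=[2\Delta,1]$. Let $\mu$ have mass $\eta$ at $0$, let $\nu$ have mass $\eta$ at $3\eps$, and distribute the remaining mass of each arbitrarily on $J$. Without changing moments, we may assume that both have at most $2d+2$ atoms. Their hidden instances satisfy the promise, have unique ground states, and share no correct answer. So $\dist(\mu,\nu)>\gamma_0$ by Corollary~\ref{cor:moments}.

By the minimax theorem, one polynomial $p$, with $\deg p\le2d$ and $0\le p\le1$ on $[-1,1]$, works for all such pairs. That is,
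\[
b-(1-\eta)\osc_Jp\ge\gamma_0,\qquad\text{where }b=\eta\,(p(0)-p(3\eps)).
\]
Hence $b\ge\gamma_0$ and $\osc_Jp\le2b$. Subtract from $p$ the midpoint of its range on $J$, and divide by $b$. The result $q$ satisfies
\[
\norm q_J\le1,\qquad\norm q_{[-1,1]}\le500dQ,\qquad q(0)-q(3\eps)=1/\eta .
\]
So $\abs{q'}\ge\frac1{3\eta\eps}$ at some point of $[0,3\eps]$. Cauchy's estimate, on the circle of radius $\Delta$ about that point, gives $z$ with $\abs{z-2\Delta}\le3\Delta$ and $\abs{q(z)}\ge e^L/3$. This is at least $16e^{L/2}$, since $L\ge8$. Now apply Lemma~\ref{lem:growth} to $y\mapsto q(2\Delta+y/2)$, with $\delta=6\Delta$, with $L/2$ in place of $L$, and with $\Lambda=L+\log(500dQ)$.

\textit{Upper bound.}
Let $\Lambda=\frac1{100}\log Q$, which is at least $L$. Take $r$ from Lemma~\ref{lem:filter} with $\delta=\Delta$, and define the polynomial
\[
h(x)=\frac{r(x)\,(r(x)-1)}{r'(0)\,x}.
\]
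Then $h(0)=1$, and $\abs{h(x)}\le6e^{-L}\Delta/x$ on $[\Delta,2]$. Markov's inequality for polynomials gives $\norm h_{[-2,2]}\le M:=3(\deg r)^2e^{12\Lambda}$. We use depth $d=\deg h+1$.

Suppose a probability measure $\nu$ is supported on $[\lambda+\eps,1]$, and let $p(x)=(x-\lambda-\eps)h(x-\lambda)^2$. Then $\int p\dd\nu\ge0$, whereas
\[
\int p\dd\mu\le-\eta\eps+36\Delta e^{-2L}\le-\eta\eps/2 .
\]
Since $\norm p_{[-1,1]}\le2M^2$, we get $\dist(\mu,\nu)\ge\eta\eps/(8M^2)$.

Estimate $t(\mu)$ to error $\zeta=\eta\eps/(20M^2)$. Output the largest $E$ such that some probability measure on $[E,1]$ has moment vector within $\zeta$ of the estimate. When the estimate is accurate, $\mu$ itself shows that $E\ge\lambda$, and the distance bound shows that $E<\lambda+\eps$. The number of queries is $O(d^3/\zeta^2)\le(\eta\eps)^{-O(1)}Q^{0.48}$, which is at most $Q$ for large $C$.
\end{proof}

\begin{remark}
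The algorithm of \cite{wfzzj} uses Hadamard tests with evolution time $\Delta^{-1}\mathrm{polylog}\frac\Delta{\eta\eps}$. If $\eta\eps\le\Delta^2$ and $Q$ is polynomial in $\frac1{\eta\eps}$, Theorem~\ref{thm:ground} gives $d=\Omega(\Delta^{-1}\log\frac\Delta{\eta\eps})$. So both the inverse gap and a logarithm of the precision are needed. This also constrains algorithms built from such Hadamard tests, since evolution for time $t$ to inverse polynomial error takes $O(t+\log Q)$ block-encoding queries \cite{gslw}. The known tight bounds on total queries \cite{sdw,jw} do not restrict the depth once $Q$ is a larger polynomial.
\end{remark}

In the \emph{positive definite linear system problem}, the spectrum of $\ma$ lies in $[\frac1\kappa,1]$. We must output a state within trace distance $\eps$ of $\ma^{-1}\psi/\norm{\ma^{-1}\psi}$. The last circuit leaves this output register unmeasured.

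\begin{theorem}\label{thm:linear}
Let $\kappa\ge2$, $\eps\le2^{-14}$, and $L=\log\frac1\eps$. In dimension $D\ge(Q/\eps)^C$, every $(d,Q)$-algorithm for positive definite linear systems has $d=\Omega(\Phi(\frac1\kappa,L,Q))$. For $Q\ge(\kappa/\eps)^C$, repeating one QSVT circuit achieves $d=O(\Phi(\frac1\kappa,L,Q))$ with at most $Q$ queries.
\end{theorem}

\begin{proof}
\textit{Lower bound.}
Given $\ma$ of dimension $D-1$, run the solver on $\ma\oplus\frac1\kappa$ and $(\psi\oplus1)/\sqrt2$, after a known change of basis. Each query to this matrix costs one controlled query to $\ma$. The solution has weight $\frac1{1+y}$ on the last coordinate, where $y=\langle\psi,(\kappa\ma)^{-2}\psi\rangle\in[0,1]$. So $O(\eps^{-2})$ repetitions estimate $y$ to error $8\eps$, at depth $d$.

By Theorem~\ref{thm:degree}, some $p$ of degree at most $2d$ is within $8\eps$ of $(\kappa x)^{-2}$ on $[\frac1\kappa,1]$, and is bounded by $(Q/\eps)^{O(1)}$ on $[-1,1]$. Let
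\[
q(x)=\frac{1-(\kappa x)^2p(x)}{8\eps}.
\]
Then $\abs{q(x)}\le(\kappa x)^2$ on $[\frac1\kappa,1]$, and $q(0)=\frac1{8\eps}\ge16e^{L/2}$. Apply Lemma~\ref{lem:growth} to $u\mapsto q(\frac1\kappa+\frac u2)$, with $\delta=2/\kappa$, with $L/2$ in place of $L$, and with $\Lambda=O(\log\frac{\kappa Q}\eps)$. Its second bound gives $Q\ge d=\Omega(\sqrt\kappa L)$. Hence $\Lambda=O(L+\log Q)$, and its first bound gives the other term of $\Phi$.

\textit{Upper bound.}
Take $r$ from Lemma~\ref{lem:filter} with $\delta=1/\kappa$, with $\log\frac4\eps$ in place of $L$, and with $\Lambda=\frac1{100}\log Q$. Let $p(x)=\frac{1-r(x)}{\kappa x}$. Then $p(\ma)\psi$ equals $(\kappa\ma)^{-1}\psi$ up to relative error $\eps/4$, and has norm at least $\frac1{2\kappa}$. By Markov's inequality, $\norm p_{[-1,1]}\le M:=(\deg r)^2e^{6\Lambda}$.

QSVT block encodes any real polynomial of $\ma$ bounded by $\frac12$ on $[-1,1]$, using a number of queries linear in its degree \cite[Theorem 56]{gslw}. We apply it to $p/(2M)$ and postselect, trying up to $O(\kappa^2M^2\log\frac1\eps)$ times. This fails with probability at most $\eps/2$, and uses at most $(\kappa/\eps)^{O(1)}Q^{0.12}\le Q$ queries.
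\end{proof}

\begin{remark}
For constant $\eps$ and $Q$ a large polynomial in $\kappa$, the optimal depth is $\Theta(\kappa/\log\kappa)$. For large $\kappa$, depth $O(\sqrt\kappa\log\frac1\eps)$ requires $Q=\exp(\Omega(\sqrt\kappa\log\frac1\eps))$. Orsucci and Dunjko \cite{od} proved that $\Omega(\kappa)$ queries are needed in total. The $\Omega(\kappa)$ depth bound of \cite{wz} uses indefinite matrices. The $\sqrt\kappa$ methods of \cite{od,twyh} assume stronger access, such as a block encoding of $2\ma-\id$. Theorem~\ref{thm:linear} shows that some assumption of this kind is necessary for polynomial cost.
\end{remark}

\begin{remark}
The separation for the exponential in \cite{tt} also extends to $(d,Q)$-algorithms in dimension $D\ge CQ^6$. Suppose $p$ is within $0.1$ of $e^{-\beta x}$ on $[0,1]$, where $\beta\ge200$. Then $p/1.1$ is bounded by $1$ there, and its derivative has magnitude at least $0.39\beta$ somewhere in $[0,1/\beta]$. By Cauchy's estimate, it exceeds $16e$ in modulus somewhere in $\abs z\le200/\beta$. Theorem~\ref{thm:degree} and Lemma~\ref{lem:growth} then show that estimating $\langle\psi,e^{-\beta\ma}\psi\rangle$ to error $0.1$, for $\ma\succeq0$, needs depth $\Omega(\beta/\log(2Q)+\sqrt\beta)$.
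\end{remark}

\appendix
\section{Proofs of the polynomial bounds}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $n=\deg p$, which is positive, and let $b=\min\{1,\Lambda/n\}$. If $b<\delta$, then $n>\Lambda/\delta$, and both bounds follow from $\Lambda\ge L$. So assume $\delta\le b$. On the disk $\abs z<b$ slit along $[0,b]$, define
\[
h(z)=\frac{p(z)}{(1+\sqrt{-z/\delta})^4},
\]
using the principal square root. Its real part is nonnegative, so the denominator has modulus at least $(1+\abs z/\delta)^2$. Hence $\abs h\le1$ on both sides of the slit.

We claim that $\abs h\le e^{2nb}$ on the circle $\abs z=b$. We use Bernstein's growth bound: a degree-$n$ polynomial $q$ satisfies $\abs{q(z)}\le\norm q_{[-1,1]}(\abs z+\sqrt{1+\abs z^2})^n$. If $b<1$, it gives $\abs p\le e^{\Lambda+nb}=e^{2nb}$. If $b=1$, we apply it after mapping $[0,1]$ to $[-1,1]$, and get $\abs p\le(1+1/\delta)^2(3+\sqrt{10})^n$. The denominator of $h$ cancels the first factor, and $3+\sqrt{10}<e^2$.

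Write $z=b\zeta^2$, with $\zeta$ in the upper half of the unit disk. The harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on the diameter and $1$ on the semicircle, and is at most $\frac4\pi\abs\zeta$. The maximum principle for $\log\abs h$ now gives, for $\abs z\le\delta$,
\[
\log\frac{\abs{p(z)}}{16}\le\log\abs{h(z)}\le2nb\cdot\frac4\pi\sqrt{\frac\delta b}\le3n\sqrt{b\delta}.
\]
Therefore $L^2\le9\delta n\min\{n,\Lambda\}$, which implies both bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $b=\min\{1,\delta\Lambda^2/L^2\}$, so that $\delta\le b\le1$, and set
\[
u(x)=1+\frac{(b+\delta)^2-(x+b)^2}8 .
\]
On $[-2,2]$ we have $-1\le u\le1+b^2/2\le\cosh b$, and on $[\delta,2]$ we have $u\le1$. Write $u(0)=\cosh\theta$ with $\theta>0$. Since $\frac{b\delta}4\le u(0)-1\le\frac{3b\delta}8$, we get $\frac12\sqrt{b\delta}\le\theta\le\sqrt{b\delta}$. Define
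\[
k=\Big\lceil\frac{L+1}\theta\Big\rceil\le\frac{6L}{\sqrt{b\delta}},\qquad r(x)=\frac{T_k(u(x))}{\cosh k\theta}.
\]
Then $r(0)=1$, and $\deg r=2k$ obeys the stated bound. Since $\cosh k\theta\ge e^L$, we have $\norm r_{[\delta,2]}\le e^{-L}$. Also $\norm r_{[-2,2]}\le e^{kb}$, where $kb\le6L\sqrt{b/\delta}\le6\Lambda$. Finally, $k\theta\ge2$ and $\theta\le1$, so
\[
-r'(0)=\frac b4\cdot\frac{k\tanh k\theta}{\sinh\theta}\ge\frac b4\cdot\frac{2\tanh2}{\theta^2\sinh1}\ge\frac b{3\theta^2}\ge\frac1{3\delta}.\qedhere
\]
\end{proof}

\end{document}
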